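\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\BR}{\mathrm{BR}}
\newcommand{\alg}{\textsf{warmPref-PS}}

\title{A Short Regret Analysis of Online Bandit Learning\\ with Offline Preference Data}
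\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fine-tuning from human feedback often begins with a fixed set of pairwise preferences and continues with numerical scores collected online. Agnihotri, Jain, Ramachandran and Wen model this as a finite-armed linear bandit, and their main theorem is a Bayesian regret bound for the posterior sampling algorithm \alg. We show that this bound is false as stated, even up to a constant factor. We then give a short proof of a corrected bound for the same model and algorithm. The proof uses one exponential supermartingale per arm and one majority vote per pair of arms. The corrected bound has no term linear in the horizon. It implies the stated inequality, with its exact constants, under an explicit condition on the rater and the dataset.
\end{abstract}

\section{Introduction}

A generative model that is being adapted to a new user rarely starts from nothing. Earlier rounds of reinforcement learning from human feedback (RLHF) leave behind comparisons between outputs, made by raters who are noisy and who may disagree with that user. One would like to know how much online exploration these comparisons save.

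Agnihotri, Jain, Ramachandran and Wen \cite{source} pose this question for a linear bandit with $K$ arms. Their algorithm, \alg, conditions a Gaussian prior on the comparisons and then runs posterior sampling. Their main theorem bounds its Bayesian regret in terms of the dataset size and the rater's competence. The argument builds a set of candidate arms, estimates its size and its chance of missing the best arm, and applies an information-theoretic theorem of Hao et al.\ \cite{hao}.

That theorem cannot be proved at its stated strength, because it has counterexamples. We prove a corrected theorem instead, and deduce the stated inequality under an added hypothesis.

\medskip
\noindent\textbf{Contributions of this paper.}
(i) We bound the regret of \alg\ with no restriction on the rater's competence or the dataset size (Theorem~\ref{th:main}). The proof needs no candidate set, information ratio or mutual information. Beyond elementary inequalities, it uses only Pr\'ekopa's theorem on log-concave functions.
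(ii) We recover the inequality of \cite{source} verbatim when the offline data are informative enough, along with its conclusion that a large dataset from a near-perfect rater gives constant regret (Corollary~\ref{cor:stated}).
(iii) We show that some such hypothesis is necessary. If the rater is biased, or if too few pairs are compared, there are instances on which no policy meets the stated bound (Proposition~\ref{prop:false}).

\medskip
\noindent\textbf{Related work.}
The closest works are \cite{source} and \cite{hao}, and we know of no other analysis of this bound. The decomposition of regret by probability matching, and the rate $\sqrt{TK\ln K}$, are due to Russo and Van Roy \cite{rvr}. Potentials that split over arms appear in \cite{bs,ls}. Our importance weights, and the cancellation in their second moment, come from Exp3 \cite{exp3}. Seldin et al.\ \cite{seldin} combined such weights with martingales and a change of measure, for a policy whose sampling probabilities are bounded below. Our argument uses the same ingredients, and probability matching makes that lower bound unnecessary. The sub-Gaussian property of strongly log-concave laws is classical, and such laws are used for posterior sampling in \cite{zdv}. Comparing an expected rank with a sum of square roots through the harmonic series is Ar\i kan's idea \cite{arikan}. Our count of nearly optimal arms is a standard Gaussian shift argument, related to the anti-concentration bounds of \cite{cck}.

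\section{Preliminaries}

We use the model of \cite{source}. The action set $\Acal\subset\R^d$ has $K\ge2$ arms, the horizon is $T\ge2$, and $\theta\sim\Ncal(\mu_0,\Sigma_0)$ with $\Sigma_0\succ0$. Arm $a$ has mean reward $r_a=\langle a,\theta\rangle$. The best arm $A^\star$ is almost surely unique, and $g_a=r_{A^\star}-r_a$ is the gap of $a$. Playing $A_t$ returns $R_t=r_{A_t}+\eta_t$, with independent noise $\eta_t\sim\Ncal(0,\sigma^2)$ and $\sigma>0$.

The rater holds one estimate $\vartheta\sim\Ncal(\theta,\mathbf I_d/\lambda^2)$. Here $\lambda\in(0,\infty]$ is the \emph{knowledgeability}, and $\lambda=\infty$ means $\vartheta=\theta$. Given $\vartheta$, the offline dataset $\Dcal_0$ consists of $N\ge1$ independent comparisons. In each, two arms $a,b$ are drawn independently from a distribution $\mu$ with smallest mass $\mu_{\min}>0$, and $a$ wins with probability
\[
\bigl(1+e^{-\beta\langle a-b,\vartheta\rangle}\bigr)^{-1},
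\]
where $\beta\in(0,\infty)$ is the \emph{deliberateness}. We write $\Dcal_t$ for $\Dcal_0$ together with the first $t$ actions and rewards, and $\E_t=\E[\,\cdot\mid\Dcal_{t-1}]$. We also set
\[
v=\sigma^2+\max_a\operatorname{Var}(r_a),\qquad
\gamma^2=\min_{a\ne b}\operatorname{Var}(r_a-r_b),\qquad
D=\max_{a,b}\|a-b\|_2,\qquad L=\sqrt{2\ln K}.
\]

\noindent\textbf{Notion of Regret.}
A policy is judged by $\BR_T=\sum_{t=1}^T\E[r_{A^\star}-r_{A_t}]$. The expectation includes the environment, the rater and the offline data.

\section{Recalling the Preference-Warmed Posterior Sampling Algorithm}

In round $t$, \alg\ draws a parameter from the law of $\theta$ given $\Dcal_{t-1}$ and plays the best arm for that parameter. We use only the following consequence, called \emph{probability matching}: given $\Dcal_{t-1}$, the action $A_t$ is independent of $\theta$ and has the same law as $A^\star$.

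\medskip
\noindent\textbf{The stated bound.}
Let $\Delta=\ln(T\beta)/\beta$, $\alpha_1=K\min(1,\Delta)$ and $\alpha_2=\lambda^{-1}\sqrt{2\ln(2d^{1/2}T)}$, and put
\begin{align*}
f_1&=\Bigl(1-\frac1{1+e^{\beta(\min(1,\Delta)+\alpha_2-\alpha_1)}}\Bigr)^N+(1-\mu_{\min})^{2N}+\frac1T,\\
f_2&=\min\Bigl\{\alpha_1^2+\frac{NK}{T\beta}\bigl(1+e^{-\beta\alpha_2+\alpha_1}\bigr)^{-N}+\frac2T,\ K\Bigr\}.
\end{align*}
The main theorem of \cite[Section 4.2]{source} asserts that \alg\ satisfies
\begin{equation}\label{eq:stated}
\BR_T\le\Bcal:=\sqrt{Tf_2\bigl(\ln f_2+f_1\ln(K/f_1)\bigr)}+2\sqrt{2\ln K}\,Tf_1 .
\end{equation}

\begin{remark}
The number $\Bcal$ need not be real. Take $K=2$, $T=100$, $\beta=10^4$, $\lambda=\infty$, $N=1000$ and uniform $\mu$. Then $f_1\approx0.01$ and $f_2\approx0.02$, so the radicand is negative. Section~\ref{sec:limits} shows that \eqref{eq:stated} can also fail when $f_2\ge4$.
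\end{remark}

\section{Analysis of \alg}

The offline and online phases are linked by one quantity, the position of the best arm in the ranking suggested by $\Dcal_0$. Section~\ref{sec:offline} bounds its mean, and Section~\ref{sec:online} converts that bound into regret.

\subsection{Informativeness of the Offline Ranking}\label{sec:offline}

\begin{definition}
List the arms as $a_0,\dots,a_{K-1}$ in decreasing order of $p_a=\Pbb(A^\star=a\mid\Dcal_0)$, breaking ties by a fixed rule. The \emph{rank} $J$ is the index with $a_J=A^\star$, and $q_j=\Pbb(J=j)$.
\end{definition}

The dataset enters through the pair coverage $n$ and the resolution $w$, defined by
\[
n=N\mu_{\min}^2,\qquad w=\max\Bigl\{\frac{2D}{\lambda},\ \frac4{\beta\sqrt n}\Bigr\}.
\]
Roughly, $w$ is the smallest gap that the comparisons detect. Let
\[
G=\E\sum_{b\ne A^\star}e^{-g_b^2/(2w^2)},\qquad f=\min\bigl\{K,\ Ke^{-n}+2G\bigr\}.
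\]

\begin{lemma}\label{lem:rank}
We have $\E J\le f$. Moreover:
\begin{enumerate}
\item[(i)] For every prior, $f\le Ke^{-n}+K^2w/\gamma$.
\item[(ii)] If the $r_a$ are standard normal with pairwise correlations at most $\rho<1$, then
\[
f\le Ke^{-n}+8\,\omega\sqrt{\ln K}\,K^{\omega^2},\qquad\text{where }\omega=w/(1-\rho).
\]
\end{enumerate}
\end{lemma}

Appendix~\ref{app:rank} proves this by comparing the posterior ranking with a majority vote on each pair. The term $Ke^{-n}$ accounts for arms that are rarely compared with $A^\star$. The other term accounts for arms too close to $A^\star$ to be told apart from it. More data reduce $4/(\beta\sqrt n)$, but leave the rater's bias $2D/\lambda$ unchanged.

\subsection{Regret Bound}\label{sec:online}

The online phase is handled one arm at a time. We use the convention $0\ln(1/0)=0$.

\begin{lemma}\label{lem:online}
\alg\ satisfies $\displaystyle \BR_T\le\sqrt{2vT}\,\sum_{j=0}^{K-1}\sqrt{q_j\ln(1/q_j)}$.
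\end{lemma}

\begin{proof}[Proof sketch]
The regret attributed to $a_j$ is the expectation, over the event $\{J=j\}$, of an importance-weighted martingale. Over that event the squared weights have total expectation at most $T$. Jensen's inequality, applied to the associated exponential supermartingale, gives the $j$th term. Appendix~\ref{app:online} has the complete proof.
\end{proof}

The two lemmas and the Cauchy--Schwarz inequality give the main result.

\begin{theorem}\label{th:main}
For every prior, rater and dataset size as above, \alg\ satisfies
\[
\BR_T\le\sqrt{2vT\,\min\bigl\{K\ln K,\ f\,(2+\ln K)\ln(eK^2/f)\bigr\}} .
\]
\end{theorem}

Up to logarithms, the offline data thus replace the number of arms by $f$. In particular, for fixed $T$ the regret tends to zero as $N,\lambda\to\infty$.

\begin{corollary}\label{cor:stated}
There is $c>0$, depending only on $v$, such that for every $\delta\in(0,1]$ the condition
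\begin{equation}\label{eq:cond}
f\le c\,\delta/\ln^2(K/\delta)
\end{equation}
implies $\BR_T\le\sqrt{\delta T}$. If \eqref{eq:cond} holds for $\delta=\min\{1,\max\{f_2-1,1/T\}\}$ and $\Bcal$ is real, then \eqref{eq:stated} holds exactly as stated.
\end{corollary}

Both proofs are in Appendix~\ref{app:main}. The choice $\delta=1/T$ gives $\BR_T\le1$, which is the constant-regret conclusion of \cite{source}.

\begin{remark}\label{rem:thresholds}
In the setting of Lemma~\ref{lem:rank}(ii), inequality \eqref{eq:stated} holds whenever
\[
f_2\ge2,\qquad n\ge C\ln K,\qquad \min\{\lambda/D,\ \beta\sqrt n\}\ge C(\ln K)^{5/2},
\]
where $C$ depends only on $\sigma$ and $\rho$. Indeed, for large $C$ these conditions give $K^{\omega^2}\le2$, and hence $f\le K^{1-C}+64/((1-\rho)C\ln^2K)$. This implies \eqref{eq:cond} with $\delta=1$. Separately, when $f_2=K$, Theorem~\ref{th:main} gives the leading term $\sqrt{Tf_2\ln f_2}$ with no added hypothesis, at the cost of a factor $\sqrt{2v}$.
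\end{remark}

\begin{remark}
Lemma~\ref{lem:online} also covers candidate sets. Its proof, run conditionally on $\Dcal_0$, gives $\BR_T\le\sqrt{2vT}\,\E\sum_a\sqrt{p_a\ln(1/p_a)}$. Suppose a nonempty set determined by $\Dcal_0$ has expected size $k$ and misses $A^\star$ with probability $\epsilon$. Jensen's inequality on the set and on its complement then gives
\[
\BR_T\le\sqrt{2vT}\,\Bigl(\sqrt{k(\ln k+\epsilon)}+\sqrt{K\epsilon\ln(K/\epsilon)}\Bigr).
\]
This is a counterpart of the theorem of \cite{hao} with no term linear in $T$.
\end{remark}

\section{Limits of the Stated Bound}\label{sec:limits}

The proof in \cite{source} treats the mean rewards as standard normal and assumes $\|a-b\|_1\le1$. Our counterexamples satisfy both conventions.

\begin{proposition}\label{prop:false}
Let $d=K$, $\Acal=\{e_1/2,\dots,e_K/2\}$, $\theta\sim\Ncal(0,4\mathbf I_K)$, $\sigma=1$ and $\beta=\frac12K\ln K$, with $\mu$ uniform. Consider either of two cases.
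\begin{enumerate}
\item[(a)] \emph{Biased rater:} $\lambda\in(0,\infty)$ is fixed, and $N$ is sufficiently large in terms of $K,T,\lambda$.
\item[(b)] \emph{Too few pairs:} $\lambda=\infty$, and $N=\lceil K^{2-\epsilon}\rceil$ for a fixed $\epsilon\in(0,1)$.
\end{enumerate}
There is $\kappa>0$, depending only on $\lambda$ in (a) and on $\epsilon$ in (b), with the following property. For each fixed $T\ge3$ and all large $K$, we have $4\le f_2\le5$, and every policy has $\BR_T\ge\kappa T\,\Bcal>0$.
\end{proposition}

The proof is in Appendix~\ref{app:false}. Since $T$ is arbitrary, no constant multiple of $\Bcal$ is a valid bound. On these instances, \eqref{eq:stated} requires $\lambda$ to grow with $K$ and $N$ to be at least $K^{2-o(1)}$. By Remark~\ref{rem:thresholds}, it suffices that $\lambda\ge C(\ln K)^{5/2}$ and $N\ge CK^2\ln K$.

\begin{remark}
One step that fails in \cite{source} is the claim that the candidate set has expected size at most $f_2$. That set contains every arm that has won a comparison. Its expected size therefore tends to $K$ as $N\to\infty$, whereas $f_2\to\min\{\alpha_1^2+2/T,K\}$.
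\end{remark}

\section{Conclusion}

The regret of \alg\ is controlled by the expected rank of the best arm after the offline phase, and majority votes are enough to bound that rank. This gives a short proof of a corrected regret bound. The inequality stated in \cite{source} is false in general and follows from ours under condition \eqref{eq:cond}. We have not determined the exact set of parameters for which it holds.

\appendix
\section{Appendix}

The first three parts contain the whole proof of the upper bounds. The fourth is independent of them.

\begin{center}
\begin{tabular}{c|l}
\hline
Section~\ref{app:rank} & The offline phase. Proves Lemma~\ref{lem:rank}.\\
Section~\ref{app:online} & The online phase. Proves Lemma~\ref{lem:online}.\\
Section~\ref{app:main} & Combines the two. Proves Theorem~\ref{th:main} and Corollary~\ref{cor:stated}.\\
Section~\ref{app:false} & The counterexamples. Proves Proposition~\ref{prop:false}.\\
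\hline
\end{tabular}
\end{center}

\subsection{Understanding One Pair of Actions}\label{app:rank}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
For $a\ne b$, let $W_{ab}$ count the wins of $a$ over $b$ in $\Dcal_0$. Since the arms are sorted by $p_a$,
\[
\E[J\mid\Dcal_0]=\sum_{\{a,b\}}\min(p_a,p_b)\le\sum_a\sum_{b\ne a}p_a\one\{W_{ab}\le W_{ba}\}.
\]
The inequality holds because at least one of the two indicators for each pair equals $1$. So $\E J$ is at most the expected number of arms that $A^\star$ fails to beat by majority.

Condition on $\theta$, and fix $a=A^\star$ and $b\ne a$. The rater's gap $\langle a-b,\vartheta\rangle$ is Gaussian with mean $g_b$ and variance at most $D^2/\lambda^2\le w^2/4$. It is therefore below $g_b/2$ with probability at most $e^{-g_b^2/(2w^2)}$. Otherwise $y=\beta\langle a-b,\vartheta\rangle\ge\beta g_b/2$, and Markov's inequality for $e^{y(W_{ba}-W_{ab})/2}$ gives
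\[
\Pbb(W_{ab}\le W_{ba}\mid\theta,\vartheta)
\le\Bigl(1-2\mu_a\mu_b\Bigl(1-\frac1{\cosh(y/2)}\Bigr)\Bigr)^N
\le e^{-n\min(1,\,y^2/8)}
\le e^{-n}+e^{-g_b^2/(2w^2)}.
\]
The middle step uses $\cosh(y/2)\ge1+y^2/8$ and $2z/(1+z)\ge\min(1,z)$ for $z\ge0$. Summing over $b$ and averaging over $\theta$ gives $\E J\le Ke^{-n}+2G$. As $J<K$, we get $\E J\le f$.

\emph{Part (i).} Each difference $r_a-r_b$ has density at most $1/(\gamma\sqrt{2\pi})$. Hence
\[
G\le\sum_{\{a,b\}}\E\, e^{-(r_a-r_b)^2/(2w^2)}\le\binom K2\frac w\gamma .
\]

\emph{Part (ii).} Let $u>0$. Reweighting the prior by $e^{ur_b-u^2/2}$ shifts $r_b$ by $u$ and every other $r_a$ by at most $\rho u$. This shift makes $b$ optimal if $g_b<(1-\rho)u$. Thus $\Pbb(g_b<(1-\rho)u)\le\E[\one\{A^\star=b\}e^{ur_b}]$. For $u\le L$, summing over $b$ and using Jensen's inequality gives
\[
\E\,\#\{b:g_b<(1-\rho)u\}\le\E\, e^{ur_{A^\star}}\le\Bigl(\sum_b\E\, e^{Lr_b}\Bigr)^{u/L}=e^{uL}.
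\]
For $u>L$ the count is at most $K\le e^{uL}$ anyway. The count always includes $A^\star$. Writing $e^{-g^2/(2w^2)}=\int_{g/w}^\infty ze^{-z^2/2}\,dz$ and taking $u=\omega z$, we obtain
\[
G\le\int_0^\infty ze^{-z^2/2}\bigl(e^{\omega Lz}-1\bigr)dz
=\omega L\int_0^\infty e^{\omega Lz-z^2/2}\,dz
\le2\sqrt\pi\,\omega\sqrt{\ln K}\,K^{\omega^2}.\qedhere
\]
\end{proof}

\subsection{Understanding One Action in the Online Phase}\label{app:online}

Pr\'ekopa's theorem \cite{prekopa} states that if $F:\R\times\R^k\to[0,\infty)$ is log-concave, then so is $u\mapsto\int F(u,x)\,dx$.

\begin{proof}[Proof of Lemma~\ref{lem:online}]
Fix $j$. The arm $a=a_j$ is determined by $\Dcal_0$. Let $I=\one\{A^\star=a\}$, $\pi_t=\E_tI$ and $m_t=\E_tr_a$. Probability matching gives $\E_t[\one\{A_t=a\}r_a]=\pi_tm_t=\E_t[Im_t]$. Therefore
\[
\BR_T=\sum_jB_j,\qquad\text{where } B_j=\sum_{t=1}^T\E[I(r_a-m_t)].
\]
If $q_j=0$ then $B_j=0$, so assume $q_j>0$.

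\emph{The posterior is sub-Gaussian.} Write $(\theta,\vartheta)$ as an affine function of a standard Gaussian vector $\xi\in\R^{2d}$. Then $r_a=\mathrm{const}+\langle h,\xi\rangle$ with $\|h\|^2\le v-\sigma^2$. Given $\Dcal_{t-1}$, the density of $\xi$ is proportional to $e^{-\|x\|^2/2}\Lcal(x)$. The likelihood $\Lcal$ is a product of logistic and Gaussian factors, so it is bounded and log-concave. Completing the square,
\[
\int e^{u\langle h,x\rangle-\|x\|^2/2}\Lcal(x)\,dx=e^{u^2\|h\|^2/2}\int e^{-\|x\|^2/2}\Lcal(x+uh)\,dx .
\]
By Pr\'ekopa's theorem, $u\mapsto\ln\E_te^{u(r_a-m_t)}-u^2\|h\|^2/2$ is concave. Its value and derivative vanish at $0$, so it is nonpositive. Including the noise, we get
\begin{equation}\label{eq:subg}
\E_t\,e^{u(r_a+\eta_t-m_t)}\le e^{vu^2/2}\qquad\text{for all }u\in\R .
\end{equation}

\emph{The supermartingale.} Let $X_t=\one\{A_t=a\}/\pi_t$, with $X_t=0$ if $\pi_t=0$. For $u>0$ put
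\[
Z=\prod_{t=1}^T\exp\Bigl(uX_t(R_t-m_t)-\tfrac12vu^2X_t^2\Bigr).
\]
By \eqref{eq:subg}, the $t$th factor has mean at most $1$ given $(\Dcal_{t-1},A_t)$. Hence $\E Z\le1$. Given $\Dcal_{t-1}$, the variables $A_t,\theta,\eta_t$ are independent, so
\[
\E_t[IX_t(R_t-m_t)]=\E_t[I(r_a-m_t)],\qquad \E_t[IX_t^2]=\pi_t\,\E_tX_t^2\le1 .
\]
These relations, and Jensen's inequality conditional on $I=1$, give
\[
uB_j-\tfrac12vu^2T\le\E[I\ln Z]\le q_j\ln\frac{\E[IZ]}{q_j}\le q_j\ln\frac1{q_j}.
\]
Dividing by $u$ and optimizing yields $B_j\le\sqrt{2vTq_j\ln(1/q_j)}$.
\end{proof}

\subsection{Completing the Regret Analysis}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $S=\sum_j\sqrt{q_j\ln(1/q_j)}$, so that $\BR_T\le\sqrt{2vT}\,S$. Cauchy--Schwarz gives $S^2\le K\sum_jq_j\ln(1/q_j)\le K\ln K$.

For the second bound, let $x=\E J=\sum_jjq_j$. We may assume $x>0$, as otherwise $S=0$. We have $q_0\ln(1/q_0)\le1-q_0\le x$. Jensen's inequality with weights $jq_j/x$ gives $\sum_{j\ge1}jq_j\ln(1/q_j)\le x\ln(K^2/x)$. By Cauchy--Schwarz with weights $\max(1,j)$,
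\[
S^2\le\Bigl(1+\sum_{j=1}^{K-1}\frac1j\Bigr)\Bigl(x+x\ln\frac{K^2}x\Bigr)\le(2+\ln K)\,x\ln\frac{eK^2}{x}.
\]
The right side increases on $(0,K^2]$, and $x\le f\le K$ by Lemma~\ref{lem:rank}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stated}]
Choose $c\in(0,1/5]$ with $16vc(2+\ln(1/c))\le1$, and let $\ell=\ln(K/\delta)\ge\ln2$. Then
\[
\frac{c\delta}{\ell^2}\le\frac12,\qquad 2+\ln K\le4\ell,\qquad
\ln\frac{eK^2\ell^2}{c\delta}\le4\ell+\ln\frac1c\le2\ell\Bigl(2+\ln\frac1c\Bigr).
\]
Substituting $c\delta/\ell^2$ for $f$ in Theorem~\ref{th:main} gives $\BR_T\le\sqrt{\delta T}$.

Now take the specified $\delta$. If $\delta=1/T$, then $\BR_T\le1\le2\sqrt{2\ln K}\,Tf_1\le\Bcal$. Otherwise $\delta\le f_2-1\le f_2\ln f_2$. Also $(1-\mu_{\min})^{2N}\le e^{-n}\le f\le1/2$, so $f_1\le2\le K$ and $f_1\ln(K/f_1)\ge0$. Hence $\sqrt{\delta T}\le\Bcal$.
\end{proof}

\subsection{Constructing the Counterexamples}\label{app:false}

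\begin{proof}[Proof of Proposition~\ref{prop:false}]
Fix $T\ge3$ and let $K\to\infty$. The $r_a$ are independent standard normals. We use the standard facts $\E\max_ar_a=(1+o(1))L$ and $\E\max_ar_a^2=O(L^2)$.

\emph{The size of $\Bcal$.} Our choice of $\beta$ gives $\Delta\to0$ and $\alpha_1\to2$. In case (a), the three terms of $f_1$ and $f_2$ that depend on $N$ vanish as $N\to\infty$ for fixed $K$. We take $N$ large enough that each is at most $1/K$. In case (b), $\alpha_2=0$, and these terms are at most $2^{-N}$, $e^{-2N/K}$ and $2^{-N}NK/(T\beta)$. In both cases $f_1\to1/T$ and $f_2\to4+2/T$. So for large $K$,
\[
0<\Bcal\le\bigl(\sqrt{5/2}+2+o(1)\bigr)L\le3.6\,L .
\]
It now suffices to find $\tau<1$, depending only on $\lambda$ or $\epsilon$, such that $\E r_{A_t}\le(\tau+o(1))L$ uniformly over policies and $t\le T$. Then $\BR_T\ge(1-\tau-o(1))TL$, and $\kappa=(1-\tau)/4$ works.

\emph{What $T$ rounds can reveal.} Suppose $r_a=y_a+z_a$, and that a $\sigma$-field $\Gcal$ determines all the $y_a$ and the offline data given to the policy. Suppose also that, given $\Gcal$, the $z_a$ are independent with $\E[|z_a|\mid\Gcal]\le1$. Let $E_a$ be the event that $a$ is played within $T$ rounds. The value $z_a$ affects no observation before $a$ is first played, so $E_a$ is independent of $z_a$ given $\Gcal$. Hence
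\begin{equation}\label{eq:reveal}
\E r_{A_t}\le\E\max_ay_a+\sum_a\E\bigl[|z_a|\one_{E_a}\bigr]\le\E\max_ay_a+\sum_a\Pbb(E_a)\le\E\max_ay_a+T .
\end{equation}

\emph{Case (a).} Let $\Gcal$ be generated by $(\vartheta,\Dcal_0)$, and let $y_a=\E[r_a\mid\vartheta]$. The $y_a$ are independent $\Ncal(0,\tau^2)$ with $\tau^2=4\lambda^2/(1+4\lambda^2)$. Given $\Gcal$, the $z_a$ are independent $\Ncal(0,1-\tau^2)$. So \eqref{eq:reveal} gives $\E r_{A_t}\le(\tau+o(1))L$.

\emph{Case (b).} Let $\tau^2=1-\epsilon/4$, $H=\tau L+1$ and $y_a=\min(r_a,H)$. Realize each comparison by letting $a$ beat $b$ when $\beta(r_a-r_b)+\zeta>0$, for a fresh standard logistic variable $\zeta$. Form a second dataset $\Dcal_0'$ from the same pairs and the same variables $\zeta$, with $y$ in place of $r$.

A comparison can change only if its arms are distinct and one has mean reward above $H$. If the other has mean reward at most $H-1$, a change also requires $|\zeta|\ge\beta$. Since $\Pbb(r_a>H-1)\le K^{-\tau^2}$,
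\[
\Pbb(\Dcal_0'\ne\Dcal_0)\le N\bigl(K^{-2+\epsilon/2}+2e^{-\beta}\bigr)\to0 .
\]
Let $\Gcal$ be generated by $(y,\Dcal_0')$. Given $\Gcal$, the variables $z_a=(r_a-H)^+$ are independent. Their conditional means are at most $\E[r_a-H\mid r_a>H]\le1/H\le1$. By \eqref{eq:reveal}, the policy run on $\Dcal_0'$ has $\E r_{A_t}\le H+T$.

Finally, run the policy on both datasets with the same noise and internal randomness. The two runs agree when the datasets do. By Cauchy--Schwarz, their values of $\E r_{A_t}$ differ by at most
\[
2\sqrt{\Pbb(\Dcal_0'\ne\Dcal_0)\;\E\max_ar_a^2}=o(L).
\]
Thus $\E r_{A_t}\le(\tau+o(1))L$ on the true dataset as well.
\end{proof}

\end{document}
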